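# Detecting Multiple Information Sources on Regular Trees with Logarithmic Error under the Supercritical SIR Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how accurately $S$ simultaneous information sources on an infinite regular tree of degree at least three can be located from one snapshot of a supercritical Susceptible-Infected-Recovered (SIR) process. Chen, Zhu and Ying proved a guarantee for well-separated sources and a sufficiently large infection probability, with an error bound at least linear in $S$. We give an algorithm that needs only the snapshot and $S$, and works for every placement of the sources and every observation time. With probability at least $1-\epsilon$, its output is within Hausdorff distance $O(\log(2S/\epsilon))$ of the sources that leave a trace in the snapshot. The implied constant depends only on the model parameters. This order is optimal when the recovery probability is positive and the infection probability is below one. When the model parameters are known, we obtain the same order without knowing $S$. When both are known, all but an $\epsilon$ fraction of these sources can be located within a distance independent of $S$.

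**Index Terms**—Information source detection, multiple information sources, SIR model, minimax error

## 1 Introduction

Tracing a rumor or an epidemic back to its origin is a basic inference problem on networks. Shah and Zaman [1] began its analytical study with the rumor center for the SI model. In the SIR model, where recovered nodes look like susceptible ones, Zhu and Ying showed that on regular trees the Jordan infection center stays close to a single source with high probability [2], even with sparse observations [3]. For one source and recovery after one time slot, Berenbrink et al. [4] proved an exponential error tail throughout the supercritical range.

Less is known about several sources. Luo, Tay and Leng [5] gave guarantees for at most two SI sources on geometric trees, while Spencer and Srikant [6] showed that two SI sources on a line cannot be localized. Zhu, Chen and Ying [7] recovered a fixed, known number of sources on Erdős–Rényi graphs of at least logarithmic average degree, within a window of observation times.

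For several SIR sources on a $(g+1)$-regular tree, the strongest result we know is Theorem 1 of Chen, Zhu and Ying [8]. Let $q$ and $p$ be the infection and recovery probabilities. They assume that $g>2$, that $gq>1$, that $S$ is known, and that the sources are far apart. They conclude that, with probability at least $1-\epsilon$, each output of their clustering and localization (CL) algorithm is within a distance $d_\epsilon$ of some source. In their proof, both $d_\epsilon$ and the required separation grow at least linearly in $S$, and the observation time is taken much larger than the distances between sources. For unknown $S$ they propose a heuristic.

This paper improves that theorem in the following ways, using new algorithms.

- With the same inputs as CL, the error is $O(\log(2S/\epsilon))$, counting missed sources as well as misplaced estimators. No condition on separation or observation time is needed, and the snapshot may be randomly thinned. The condition $gq>1$ is relaxed to $gq+(1-p)(1-q)>1$, the exact condition for the infection to be able to survive (Theorem 1).
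- If $p>0$ and $q<1$, no estimator achieves a smaller order (Theorem 2).
- If the model parameters are known, $S$ need not be, and well-separated sources that leave a trace are counted exactly (Theorem 3).
- If both are known, most of these sources are located with an error that does not depend on $S$ (Theorem 4).

Several ingredients come from earlier work. Subtree sizes were used to find a single source in [1], [9], and a connected seed of a random growing tree in [10], [11]. Farthest-first selection is due to Gonzalez [12] and is also how CL begins. We choose a scale by Lepski's method [13]. The idea that an infection either ends early or starts many independent branching processes appears in [2], [8].

## 2 Basic Model

### 2.1 SIR Model

The network $G$ is the infinite $(g+1)$-regular tree, $g\ge2$, with distance $d$. At time $0$, the nodes of a finite nonempty set $\mathcal S$ are infected, and $S=|\mathcal S|$. In each time slot, every infected node infects each susceptible neighbor with probability $q\in(0,1]$, and then recovers permanently with probability $p\in[0,1]$. At time $t\ge0$, each infected node is observed with probability $\sigma\in(0,1]$. All these choices are independent. The model of [8] is the case $\sigma=1$.

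We use the standard first-passage construction. Each node $u$ carries independent variables:

- an infectious period $R_u\ge1$, geometric with parameter $p$ (infinite if $p=0$);
- for each neighbor $v$, a contact time $X_{uv}\ge1$, geometric with parameter $q$;
- a Bernoulli($\sigma$) mark $O_u$.

The delay from $u$ to a neighbor $v$ is $X_{uv}$ if $X_{uv}\le R_u$, and $\infty$ otherwise. Let $W(u,x)$ be the sum of the delays on the path from $u$ to $x$. These delays are i.i.d. Node $x$ is infected at time $t_x=\min_{\zeta\in\mathcal S}W(\zeta,x)$, and the snapshot is
$$\mathcal V_I=\{x:\ t_x\le t<t_x+R_x,\ O_x=1\}.$$

Put $\beta=(1-p)(1-q)$. A delay equals $i\ge1$ with probability $q\beta^{i-1}$, so the mean offspring number is $\mu=gq/(1-\beta)\le g$. Throughout the paper we assume
$$\lambda:=gq+\beta>1,\tag{1}$$
which is equivalent to $\mu>1$. If (1) fails, the infection dies out almost surely.

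### 2.2 Problem Description

A node $x\in\mathcal V_I$ is *associated* with every source $\zeta$ for which $t_x=W(\zeta,x)$. A source is *active* if some observed node is associated with it. We want to estimate the set $\mathcal A$ of active sources.

The error of an estimate $\Gamma$ is the Hausdorff distance $d_H(\Gamma,\mathcal A)$. This is the least $r$ such that each node of either set is within distance $r$ of the other set. It is $0$ if both sets are empty and $\infty$ if exactly one is. Since delays are at least one,
$$d_H(\mathcal V_I,\mathcal A)\le t.\tag{2}$$

**Table 1. Notations**

| Symbol | Meaning |
|---|---|
| $N$, $A$ | the sizes of $\mathcal V_I$ and $\mathcal A$ |
| $G_s$ | the smallest subtree containing $\mathcal S$ |
| $\log$ | the logarithm to base 2 |
| $\nu$ | $(\log\mu)/(2g)$, a number in $(0,1)$ |
| $c$, $C$ | positive constants that depend only on $g,p,q,\sigma$ and may change from line to line |

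## 3 Main Results

### 3.1 Multi-Source Detection with Known $S$

Deleting an edge splits $G$ into two *branches*. The *root* of a branch is its endpoint of the deleted edge. Removing the root leaves $g$ branches, called its *children*. The *mass* of a branch $B$ is $m(B)=|B\cap\mathcal V_I|$.

A branch is *$\theta$-minimal* if its mass is at least $\theta$ and each of its children has mass less than $\theta$. Its root is then a *$\theta$-tip*. For $\theta>0$, every branch of mass at least $\theta$ contains a $\theta$-minimal branch. For integers $j\ge1$, define
$$L_j=\begin{cases}\text{the set of }(N2^{-j})\text{-tips},&2^j<N,\\ \mathcal V_I,&2^j\ge N.\end{cases}$$

For a finite nonempty set $L$, let $\mathrm{FF}(L,s)$ be a farthest-first selection of $\min\{s,|L|\}$ nodes. That is, start with any node of $L$ and repeatedly add a node of $L$ farthest from those already chosen. If $s$ balls of radius $r$ cover $L$, then, as in [12],
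$$d_H(\mathrm{FF}(L,s),L)\le2r.\tag{3}$$
Otherwise $L$ would contain $s+1$ nodes at pairwise distances greater than $2r$.

**Algorithm 1. Trimming and Clustering**

1. If $N\le1$, return $\mathcal V_I$. Otherwise set $J=\lceil\log N\rceil$.
2. Compute $\Gamma_k=\mathrm{FF}(L_k,S)$ for $1\le k\le J$, and $\rho=d_H(\Gamma_J,\mathcal V_I)$.
3. Return $\Gamma=\Gamma_k$ for the smallest $k$ such that
$$d_H(\Gamma_k,L_j)\le576\,g\,\rho\,j/J\qquad\text{for all }k\le j\le J.\tag{4}$$

The value $k=J$ always passes the test. Every $L_j$ lies in the subtree spanned by $\mathcal V_I$, so the running time is polynomial in the size of that subtree.

For an example, take one source, $g=2$ and $p=q=\sigma=1$. The snapshot is the sphere of radius $t$ around the source, and $L_j$ is the sphere of radius $j-1$ for $2\le j\le t$. Thus small $j$ is accurate. With several sources, however, small $j$ can miss a source whose outbreak is relatively light. Test (4) detects such an omission, and $\rho/J$ calibrates the test without using $p$, $q$ or $\sigma$.

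### 3.2 Performance Analysis

**Theorem 1.** *Assume $g\ge2$ and (1). There is $C=C(g,p,q,\sigma)$ such that, for every source set, every $t\ge0$ and every $\epsilon\in(0,1)$, Algorithm 1 returns at most $S$ nodes and*
$$P\big(d_H(\Gamma,\mathcal A)\le C\log(2S/\epsilon)\big)\ge1-\epsilon.$$

The proof, in Section 4, has three steps.

1. An active source is very likely to have a nearby source-free branch whose mass is not much smaller than $\lambda^t$, wherever the other sources lie.
2. The mass that a source sends through any one node decays exponentially with the distance to that node.
3. These two facts place $L_j$ within $O(j)$ of $\mathcal A$ for all $j\ge C\log(2S/\epsilon)$ simultaneously. Test (4) then selects a suitable scale.

The order of the bound cannot be improved, even for well-separated sources.

**Theorem 2.** *Assume $g\ge2$, (1), $p>0$ and $q<1$. There are $c,C>0$ with the following property. Let $S\ge1$, $0<\epsilon\le1/4$ and $D>0$. Let $r$ be an integer with $1\le r\le c\log(S/\epsilon)-C$, and let $t>r$. For every estimator, even a randomized one that knows $S,t,p,q,\sigma$, there are $S$ sources at pairwise distances greater than $D$ for which $P(d_H(\Gamma,\mathcal A)\ge r)>\epsilon$.*

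### 3.3 Unknown Number of Sources

**Algorithm 2. Counting and Localization** (inputs $\epsilon$ and $a\ge1$)

1. If $N=0$, return $\emptyset$.
2. For $s=1,2,\dots$, set $k_s=\lceil a\log(2s/\epsilon)\rceil$ and $\Gamma=\mathrm{FF}(L_{k_s},s)$. Return the first $\Gamma$ such that $d_H(\Gamma,L_j)\le4aj$ for all $j\ge k_s$.

Each test is finite because $L_j$ is eventually constant, and the algorithm stops by $s=N$.

**Theorem 3.** *Let $g\ge2$.*

*(a) Assume (1). There is $a=a(g,p,q,\sigma)$ such that, for every source set, $t\ge0$ and $\epsilon\in(0,1)$, the following holds with probability at least $1-\epsilon$. Either $\mathcal A=\Gamma=\emptyset$, or Algorithm 2 satisfies*
$$|\Gamma|\le A,\qquad d_H(\Gamma,\mathcal A)\le d^*:=10a^2\log(2A/\epsilon).$$
*On this event, $|\Gamma|=A$ if the active sources are more than $2d^*$ apart.*

*(b) Let $\sigma=1$ and fix $0<\epsilon\le1/4$. No estimator that uses only $g$, $\epsilon$ and the snapshot satisfies the probability bound of Theorem 1 for all $(p,q)$ obeying (1), all source sets and all $t\ge0$, even with $C$ depending on $(p,q)$.*

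Thus knowing either $S$ or the model parameters suffices, and one cannot drop both.

### 3.4 An Error Bound Independent of $S$

The factor $\log S$ comes from a small fraction of the sources.

**Theorem 4.** *Assume $g\ge2$ and (1), and let $\epsilon\in(0,1)$. There are positive integers $k,r\le C\log(2/\epsilon)$, depending only on $g,p,q,\sigma,\epsilon$, with the following property. Let $\Gamma$ be a maximal subset of $L_{\lceil\log S\rceil+k}$ with pairwise distances greater than $2r$. For every source set and every $t\ge0$, with probability at least $1-\epsilon$:*

- *all but at most $\epsilon A$ active sources are within distance $4r$ of $\Gamma$;*
- *all but at most $\epsilon A$ nodes of $\Gamma$ can be matched to distinct active sources within distance $r$.*

## 4 Proof of Theorem 1

Call a branch *free* if it contains no source. We use two facts repeatedly. A path that starts outside a branch can enter it only through the root, and then never leaves it. A ball of radius $n$ has at most $(g+2)^n$ nodes.

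For a branch $B$ with root $v$, define
$$U_B(s)=|\{x\in B:W(v,x)\le s\}|,$$
$$Z_B(s)=|\{x\in B:W(v,x)\le s<W(v,x)+R_x,\ O_x=1\}|.$$
Both depend only on the variables carried by nodes of $B$. If $B$ is free and $t_v\le t$, then
$$m(B)=Z_B(t-t_v).\tag{5}$$
For a source $\zeta$ and a node $v\ne\zeta$, let $M(\zeta,v)$ be the number of nodes $x$ such that $W(\zeta,x)\le t$ and the path from $\zeta$ to $x$ contains $v$.

**Lemma 5.** *There is a constant $\delta>0$ such that $P(Z_B(s)\ge\delta\lambda^s)\ge\delta$ for all integers $s\ge0$. Moreover, $E[N]\le CS\lambda^t$, and for every source $\zeta$ and every $\ell\ge1$,*
$$\sum_{v:\,d(\zeta,v)=\ell}E[M(\zeta,v)^2]\le C\lambda^{2t}2^{-\nu\ell}.\tag{6}$$

**Proof.** Let $o$ be the root of $B$. For $0<z<1/\lambda$, with $z^\infty=0$,
$$\sum_{x\in B}E[z^{W(o,x)}]=\sum_{n\ge0}\Big(\frac{gqz}{1-\beta z}\Big)^n=1+\frac{gqz}{1-\lambda z}.$$
So the expected number of $x\in B$ with $W(o,x)=s$ lies between $gq\lambda^{s-1}$ and $\lambda^s$. Hence $E[Z_B(s)]\ge c\lambda^s$ and $E[U_B(s)]\le C\lambda^s$. Summing over the branches adjacent to each source gives $E[N]\le CS\lambda^t$.

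Let $w$ be one delay, and put $\kappa=gE[\lambda^{-2w}]=gq/(\lambda^2-\beta)$. Then
$$\frac1\kappa=1+\frac{\lambda(\lambda-1)}{gq}\ge1+\frac{\lambda-1}{gq}=2-\frac1\mu.$$
Since $\log(1+x)\ge x$ on $[0,1]$ and $\mu\le g$, we get $\log(1/\kappa)\ge(\mu-1)/\mu\ge(\ln\mu)/g\ge\nu$.

Now $U_B(s)^2$ counts ordered pairs $(x,y)$. Group them by their last common ancestor $u$, and condition on $W(o,u)=i\le s$. Pairs with $x=u$ or $y=u$ contribute at most $C\lambda^{s-i}$ in expectation. Pairs in different children below $u$ contribute at most $g^2(C\lambda^{s-i})^2$, because the children carry independent variables. Therefore
$$E[U_B(s)^2]\le C\lambda^{2s}\sum_{u\in B}E[\lambda^{-2W(o,u)}]=\frac{C\lambda^{2s}}{1-\kappa}.$$
Since $Z_B\le U_B$, the Paley–Zygmund inequality gives the first claim.

Finally, $M(\zeta,v)=U_{B'}(t-W(\zeta,v))$, where $B'$ is the branch rooted at $v$ that avoids $\zeta$. The process $U_{B'}$ is independent of $W(\zeta,v)$, so $E[M(\zeta,v)^2]\le C\lambda^{2t}(\kappa/g)^\ell$. Summing over the $(g+1)g^{\ell-1}$ choices of $v$ proves (6). □

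Call a source *$K$-anchored* if there is a free branch of mass at least $2^{-K}\lambda^t$ whose root is within distance $K$ of the source. Such a branch is an *anchor*.

**Lemma 6.** *Let $K\ge1$ be an integer with $\lambda^t\ge2^K$. The expected number of active sources that are not $K$-anchored is at most $CS2^{-cK}$.*

**Proof.** Fix a source $\zeta$ and an integer $n\ge1$. Let $Y$ be the set of nodes $v$ with $d(\zeta,v)=n$ and $W(\zeta,v)<\infty$. Let $D_n(\zeta)$ be the number of nodes of $G_s$ at distance $n$ from $\zeta$.

*Step 1: $Y$ is reached quickly.* For each $x$ within distance $n$ of $\zeta$, add the contact times on the path from $\zeta$ to $x$, and also add $R_x$ if $p>0$. The summands are independent geometric variables. By the Chernoff and union bounds, there is an integer constant $b$ such that all these sums are at most $bn$, except with probability $C2^{-n}$.

On this event, $W(\zeta,v)\le bn$ for all $v\in Y$. If also $t\ge bn$ and $\zeta$ is active, then $Y\ne\emptyset$. This is automatic for $p=0$. For $p>0$, an associated node $x$ has $W(\zeta,x)+R_x>t$, so $d(\zeta,x)>n$ and its path from $\zeta$ meets $Y$.

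*Step 2: $Y$ is empty or large.* Let $f$ be the generating function of the number of finite delays from a node to $g$ given neighbors. Let $f_*$ be the same for all $g+1$ neighbors. Then $|Y|$ has generating function $f_*\circ f^{\circ(n-1)}$.

Since $f'(1)=\mu>1$, the function $f$ is strictly convex, and its smallest fixed point $\eta<1$ has $f'(\eta)<1$. Choose $z_0\in(\eta,1)$ with $\gamma=f'(z_0)<1$. Then $f$ is a $\gamma$-contraction of $[0,z_0]$ into itself, so
$$E[z_0^{|Y|};Y\ne\emptyset]=f_*(f^{\circ(n-1)}(z_0))-f_*(f^{\circ(n-1)}(0))\le(g+1)\gamma^{n-1}.$$
For a small constant $c_1>0$, Markov's inequality gives $P(0<|Y|\le c_1n)\le C2^{-cn}$.

*Step 3: Most of $Y$ avoids $G_s$.* The law of $Y$ is invariant under the automorphisms of $G$ that fix $\zeta$. Given $|Y|\ge1$, the expected fraction of $Y$ in $G_s$ is therefore at most $D_n(\zeta)g^{-n}$. Thus
$$P(|Y\cap G_s|>|Y|/2)\le2D_n(\zeta)g^{-n}.$$

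*Step 4: Some free branch grows.* Assume $t\ge bn$. For each $v\notin G_s$ at distance $n$ from $\zeta$, let $B_v$ be the branch rooted at $v$ that avoids $\zeta$. These branches are free and disjoint. Condition on the variables of all nodes outside them. This determines the times $t_v$ of their roots and the set
$$Y'=\{v\in Y\setminus G_s:W(\zeta,v)\le bn\}.$$
For $v\in Y'$ we have $t_v\le bn$. By (5) and Lemma 5, the events $m(B_v)\ge\delta\lambda^{t-bn}$, $v\in Y'$, are conditionally independent and each has probability at least $\delta$. The probability that $|Y'|\ge c_1n/2$ and none of them occurs is at most $(1-\delta)^{c_1n/2}$.

Combining Steps 1–4, for $t\ge bn$,
$$P\big(\zeta\text{ is active and no }B_v\text{ has mass}\ge\delta\lambda^{t-bn}\big)\le C2^{-cn}+2D_n(\zeta)g^{-n}.\tag{7}$$

*Step 5: Summing over sources.* Let $\mathcal U$ consist of the sources and the nodes of degree at least three in $G_s$. All leaves of $G_s$ are sources, so $|\mathcal U|\le2S$. A node counted by $D_n(\zeta)$ is determined by the last node of $\mathcal U$ strictly before it on its path from $\zeta$, together with the next edge. So $\sum_\zeta D_n(\zeta)$ is at most $g+1$ times the number of ordered pairs in $\mathcal U$ at distance at most $n$.

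To count these pairs, orient $G$ toward a fixed end, so that each node has one parent and $g$ children. In any such pair, one node is at most $n/2$ steps below the nearest common ancestor. Given the other node, there are at most $(n+1)\cdot2g^{n/2}$ choices for it. Hence
$$\sum_{\zeta\in\mathcal S}D_n(\zeta)\le8(g+1)(n+1)g^{n/2}S,$$
and the sum of (7) over all sources is at most $CS2^{-cn}$.

Take $n=\lfloor K/(1+2b\log\lambda)\rfloor$. Then $n\le K$ and $\lambda^{bn}\le2^{K/2}$, so $bn\le t$. For large $K$ we also have $n\ge1$ and $\delta\lambda^{-bn}\ge2^{-K}$, which proves the lemma. Bounded $K$ is covered by increasing $C$. □

The next lemma is deterministic.

**Lemma 7.** *Let $1<\theta\le\min\{N/2,\,2^{-K}\lambda^t\}$.*

*(a) Let $B$ be $\theta$-minimal with root $v$, and suppose every active source in $B$ is $K$-anchored. Then $d(v,\mathcal A)\le K$, or $M(\zeta,v)\ge\theta$ for some $\zeta\in\mathcal A$.*

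*(b) If $\zeta$ is $K$-anchored, there are a $\theta$-tip $v$ and a source $\zeta'\in\mathcal A$ such that $M(\zeta',v)\ge\theta$ and $\zeta$ is within distance $K$ of the path from $\zeta'$ to $v$.*

**Proof.** We begin with a claim.

**Claim.** *If a branch $B'$ with root $v$ has positive mass and contains no active source, then $M(\zeta,v)\ge m(B')$ for some $\zeta\in\mathcal A$.*

Choose $\zeta\in\mathcal A$ minimizing $W(\zeta,v)$. Each observed $x\in B'$ is associated with an active source $\zeta_x$, whose path to $x$ passes through $v$. Hence $W(\zeta,x)\le W(\zeta_x,x)\le t$, which proves the claim.

(a) If $B$ contains no active source, apply the claim. Otherwise take an active $\zeta\in B$. We may assume $d(\zeta,v)>K$. Let $B_1$ be the child of $B$ containing $\zeta$, and let $F$ be an anchor of $\zeta$. The root of $F$ lies in $B_1$. Since $m(F)\ge\theta>m(B_1)$, the connected set $F$ is not contained in $B_1$, so $v\in F$.

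The complement $B_2$ of $B_1$ is a branch rooted at $v$. Every path from $\zeta$ to $B_2$ passes through $v$ and then stays in $F$. So $B_2\subseteq F$, and $B_2$ is free. Also $m(B_2)>N-\theta\ge\theta$. Apply the claim to $B_2$.

(b) An anchor $F$ of $\zeta$ contains a $\theta$-minimal branch, which is free. Let $v$ be its root and take $\zeta'$ from the claim. The path from $\zeta'$ to $v$ passes through the root of $F$. □

Let $\mathcal E_K$ be the event that the following four conditions hold.

- **(E1)** $N\le2^K\lambda^t$.
- **(E2)** $M(\zeta,v)\le2^{K-\nu d(\zeta,v)/4}\lambda^t$ for all $\zeta\in\mathcal S$ and $v\ne\zeta$.
- **(E3)** Every active source is $K$-anchored.
- **(E4)** For each $n\ge0$, at most $2^K\mu^{2n}$ pairs $(\zeta,v)$ have $\zeta\in\mathcal S$, $d(\zeta,v)\le n$ and $W(\zeta,v)<\infty$.

**Lemma 8.** *Let $K\ge1$ be an integer with $\lambda^t\ge2^K$. Then $P(\mathcal E_K)\ge1-CS2^{-cK}$. On $\mathcal E_K$, if $N\ge1$, then $N\ge2^{-K}\lambda^t$ and*
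$$d_H(L_j,\mathcal A)\le9j/\nu\qquad\text{for all }j\ge2K.\tag{8}$$

**Proof.** By Lemma 5 and Markov's inequality, (E1) fails with probability at most $CS2^{-K}$, and (E2) with probability at most $CS2^{-2K}\sum_\ell2^{-\nu\ell/2}$. Lemma 6 handles (E3). The count in (E4) has mean at most $CS\mu^n$, so (E4) fails with probability at most $CS2^{-K}\sum_n\mu^{-n}$.

If $N\ge1$, some source is active, and (E3) gives $N\ge2^{-K}\lambda^t$. For $j\ge2K$, the threshold $\theta=N2^{-j}$ therefore satisfies
$$2^{-K-j}\lambda^t\le\theta\le2^{-K}\lambda^t.$$
By (E2), $M(\zeta,v)\ge\theta$ forces $d(\zeta,v)\le4(2K+j)/\nu\le8j/\nu$.

If $\theta>1$, Lemma 7 gives $d_H(L_j,\mathcal A)\le K+8j/\nu\le9j/\nu$. If $\theta\le1$, then $L_j=\mathcal V_I$. An observed node $x$ associated with $\zeta$ has $x=\zeta$ or $M(\zeta,x)\ge1\ge\theta$, so (8) holds again. □

We now finish the proof of Theorem 1. Choose a positive integer $K\le C\log(2S/\epsilon)$ so large that $S\le2^K$ and the failure probability in Lemma 8 is at most $\epsilon$. The error is zero if $N=0$, so assume $N\ge1$. Whenever $\rho$ is defined, (2) and (3) give $\rho\le2t$.

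*Case 1: $\lambda^t<2^{400gK}$.* Then $t\le CK$. If $N=1$, use (2). Otherwise, (2) and test (4) with $j=J$ give $d_H(\Gamma,\mathcal A)\le576g\rho+t\le CK$.

*Case 2: $\lambda^t\ge2^{400gK}$.* Work on $\mathcal E_K$. Lemma 8 gives $J\ge(400g-1)K$ and $t\log\lambda\le J+K\le2J$. We show that
$$\frac1{16g\nu}\le\frac\rho J\le\frac4{\log\lambda}.\tag{9}$$

The upper bound follows from $\rho\le2t$. For the lower bound, put $n=\lfloor J/(4\log\mu)\rfloor+1$ and suppose $\rho<n/2$. Assign to each observed node one associated source and one nearest node of $\Gamma_J$. By (E4), at most $2^{K+J/2}<N/2$ observed nodes are at distance less than $n$ from their assigned source. The assignments divide the other observed nodes into at most $S^2$ groups.

Two nodes in one group are at distance at most $2\rho<n$, so their paths from the common source $\zeta$ share more than $n/2$ edges. All paths of the group thus pass through one node $v$ with $d(\zeta,v)=\lceil n/2\rceil$. By (E2), the size of the group is at most
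$$M(\zeta,v)\le2^{K-\nu n/8}\lambda^t\le2^{2K-J/(64g)}N\le2^{-4K}N.$$
The groups together contain at most $2^{-2K}N<N/2$ nodes, a contradiction. Hence $\rho\ge n/2>J/(16g\nu)$, which proves (9).

By (3) and (8), for $2K\le j\le J$,
$$d_H(\Gamma_{2K},L_j)\le3\,d_H(L_{2K},\mathcal A)+d_H(\mathcal A,L_j)\le36j/\nu\le576g\rho j/J.$$
So $2K$ passes test (4), and the algorithm selects some $k\le2K$. Applying (4) with $j=2K$, and then (8) and (9), gives
$$d_H(\Gamma,\mathcal A)\le576g\cdot\frac4{\log\lambda}\cdot2K+\frac{18K}\nu\le CK.$$
This proves Theorem 1. □

## 5 Proofs of Theorems 2–4

### 5.1 Proof of Theorem 2

We apply a two-point argument to each source. Choose nodes $u_1,\dots,u_S$ at pairwise distances greater than $D+2t+4r$. Through two different neighbors of $u_i$, choose nodes $x_i^0$ and $x_i^1$ at distance $r$ from $u_i$. Let $B_i$ be the branch that is rooted at a third neighbor and avoids $u_i$. Place source $i$ at $x_i^{\omega_i}$, where the $\omega_i$ are independent fair bits. Up to time $t$, the outbreaks lie in disjoint balls around the $u_i$ and are independent.

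Consider the route from source $i$ through $u_i$ to the root of $B_i$. Let $F_i$ be the event that:

- each of the first $r+1$ nodes of the route has infectious period 1, contact time 1 to the next node, and contact time greater than 1 to its other $g$ neighbors;
- $Z_{B_i}(t-r-1)>0$.

Put $\alpha=pq(1-q)^g\in(0,1)$. By Lemma 5, $F_i$ has probability $\pi\ge\delta\alpha^{r+1}$, the same for both values of $\omega_i$. For suitable $c$ and $C$, the assumption on $r$ gives $S\pi\ge4\epsilon$.

On $F_i$, source $i$ is active. Its observed nodes all lie in $B_i$ and are determined by the variables of $B_i$. Condition on $i$ being the first index for which $F_i$ occurs. Then $\omega_i$ is still fair and is independent of the snapshot, hence of $\Gamma$.

If $d_H(\Gamma,\mathcal A)<r$, then $d(x_i^{\omega_i},\Gamma)<r$. Also $d(x_i^{1-\omega_i},\Gamma)\ge r$, because $x_i^{1-\omega_i}$ is at distance at least $2r$ from every source. So a given $\Gamma$ can succeed for at most one value of $\omega_i$. Averaged over the bits, the failure probability is at least
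$$\tfrac12\big(1-(1-\pi)^S\big)\ge\tfrac12(1-e^{-4\epsilon})>\epsilon.$$
Some fixed choice of the bits attains this bound. □

### 5.2 Proof of Theorem 3

**Lemma 9.** *For $\epsilon\in(0,1)$, with probability at least $1-\epsilon$ we have $S\le C(A+\log(2/\epsilon))$. On this event, $A=0$ or $S\le CA/\epsilon$.*

**Proof.** The sources of degree $g+1\ge3$ in $G_s$ are no more numerous than the leaves of $G_s$, which are sources. So at least $S/2$ sources $\zeta$ have a neighbor $v\notin G_s$. Choose one such neighbor for each. The corresponding branches $B$, rooted at $v$ and avoiding $\zeta$, are free and disjoint.

For $t\ge1$, the source $\zeta$ is active if $X_{\zeta v}=1$ and $Z_B(t-1)>0$. For $t=0$, it is active if $O_\zeta=1$. These events are independent and have probability at least $c$. The Chernoff bound gives $P(A<cS)\le e^{-cS}$. This proves the lemma when $S\ge C\log(2/\epsilon)$, and the other case is trivial. □

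(a) Choose a positive integer $K\le C\log(2S/\epsilon)$ with $S\le2^K$ and with failure probability at most $\epsilon/2$ in Lemma 8. If $\lambda^t\ge2^K$, that lemma applies. If $\lambda^t<2^K$, then $t\le CK$ and $N\le S(g+2)^t\le2^{CK}$. In this case $L_j=\mathcal V_I$ for $j\ge CK$, and (2) applies.

By Lemma 9, with probability at least $1-\epsilon/2$, either $A=0$ or $\log(2S/\epsilon)\le C\log(2A/\epsilon)$. Hence there is a constant $a\ge1$ such that, with probability at least $1-\epsilon$, either $A=0$ or
$$d_H(L_j,\mathcal A)\le aj\qquad\text{for all }j\ge k_A.$$

In the latter case, (3) gives $d_H(\mathrm{FF}(L_{k_A},A),L_j)\le3ak_A+aj\le4aj$ for $j\ge k_A$. So the algorithm stops at some $s\le A$. Its test at $j=k_A$ yields $d_H(\Gamma,\mathcal A)\le5ak_A\le d^*$. Active sources more than $2d^*$ apart need different nodes of $\Gamma$, which gives the last assertion.

(b) Suppose such an estimator exists, and let $C_0$ be its constant for $p=q=1$. At $t=0$ we have $\mathcal V_I=\mathcal A=\mathcal S$. So for every finite nonempty input $I$, with probability at least $3/4$,
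$$d_H(\Gamma,I)\le C_0\log(2|I|/\epsilon).\tag{10}$$

Now take $p=1$, and take $q>1/g$ so close to $1/g$ that $C_0\log\lambda\le1/2$. Fix a large source set. By Lemmas 5 and 9, $1\le N\le CS\lambda^t$ with probability at least $0.8$, for every $t$. By (10), with probability at least $0.6$, the set $\Gamma$ is nonempty and lies within $t/2+O(1)$ of $\mathcal V_I$ as $t\to\infty$.

Since $p=1$, each observed node is at distance exactly $t$ from an associated source, and hence at distance at least $t-O(1)$ from every source. So the error is at least $t/2-O(1)$ with probability at least $0.6$. For large $t$, this contradicts the assumed bound. □

### 5.3 Proof of Theorem 4

We choose $K$, $k$ and $r\ge K$ in this order, each a sufficiently large constant multiple of $\lceil\log(2/\epsilon)\rceil$. Put $j=\lceil\log S\rceil+k$ and $\theta=N2^{-j}$. It suffices to prove that, with probability at least $1-\epsilon$:

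($\ast$) At most $\epsilon A$ nodes of $L_j$ are farther than $r$ from $\mathcal A$, and at most $\epsilon A$ active sources are farther than $2r$ from $L_j$.

Indeed, every node of $L_j$ is within $2r$ of $\Gamma$, and no two nodes of $\Gamma$ are within $r$ of the same source. Note that ($\ast$) is trivial when $A=0$.

If $\lambda^t<2^K$, then $N\le S(g+2)^t\le2^j$ and $t\le r$, so ($\ast$) follows from (2).

Assume $\lambda^t\ge2^K$, and let $V$ be the number of active sources that are not $K$-anchored. By Lemmas 5, 6 and 9 and Markov's inequality, with probability at least $1-\epsilon/2$, either $A=0$ or
$$S\le CA/\epsilon,\qquad N\le2^KS\lambda^t,\qquad V\le\epsilon A/2.\tag{11}$$

Suppose (11) holds. An anchor of $\zeta$ lies in a component of $G\setminus G_s$ whose root is within $K$ of $\zeta$. Each component serves at most $(g+2)^K$ sources in this way, so $N\ge(A/2)(2g+4)^{-K}\lambda^t$. Taking $k\ge2K+\log(2g+2)$, we obtain
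$$\theta_0:=c\,\epsilon\,2^{-k}(2g+4)^{-K}\lambda^t\le\theta\le\min\Big\{2^{-K}\lambda^t,\frac N{2g+2}\Big\}.$$

Call a pair $(\zeta,v)$ *stray* if $\zeta\in\mathcal S$, $d(\zeta,v)>r$ and $M(\zeta,v)\ge\theta_0$. Let $Q$ be the sum of $(d(\zeta,v)+1)(g+2)^K$ over all stray pairs. Since $\theta_0$ is deterministic, (6) gives
$$E[Q]\le CS(g+2)^K\lambda^{2t}\theta_0^{-2}\sum_{\ell>r}(\ell+1)2^{-\nu\ell}.$$
We choose $r$ so that this is a sufficiently small constant multiple of $\epsilon^3S$. Then, outside a further event of probability $\epsilon/2$, (11) implies $Q\le\epsilon A/2$.

If $\theta\le1$, then $L_j=\mathcal V_I$. Every exception in ($\ast$) belongs to a stray pair formed by an observed node and an associated source, so ($\ast$) holds.

If $\theta>1$, the $\theta$-minimal branches are pairwise disjoint. Indeed, any two branches are disjoint, are nested, or together cover $G$. Minimality rules out nesting. Each minimal branch has mass less than $g\theta+1<N/2$, which rules out covering.

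By Lemma 7(a), a tip farther than $r$ from $\mathcal A$ either belongs to a stray pair or has an unanchored active source in its minimal branch. By Lemma 7(b), an active source farther than $2r$ from $L_j$ is either unanchored or within $K$ of the path of a stray pair. Each count is at most $V+Q\le\epsilon A$, which proves ($\ast$). □

## 6 Conclusion

We showed that the active sources of a supercritical SIR process on a regular tree can be located within $O(\log(2S/\epsilon))$, for any placement and any observation time, and that this order is optimal when $p>0$ and $q<1$. Knowledge of the model parameters can replace knowledge of $S$. With both, the error for most active sources does not depend on $S$. These guarantees concern the algorithms introduced here, not CL itself. We have not optimized the constants or run simulations, and the proofs do not cover irregular trees or networks with cycles.
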